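# Overfitting and Implicit Bias of Optimal Threshold Labeling for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold methods for ordinal regression cut a learned real-valued score into $K$ classes, and the empirical optimal threshold (EOT) labeling places the cuts so as to minimize the empirical task risk. In this paper, we ask how much this labeling overfits under the zero-one task loss, and whether the overfitting pushes the thresholds in a preferred direction. We answer both questions for a class of distributions with monotone likelihood ratios in which many neighboring classes compete. Let $\mu_k$ be the probability of a correct prediction of class $k$, and let $n$ be the sample size. We prove that the EOT thresholds concentrate around the maximizer of $\sum_k\mu_k+2\sum_k\sqrt{\mu_k/n}$, which generally differs from the maximizer of the accuracy $\sum_k\mu_k$. The second term at this maximizer is asymptotically the expected generalization gap. We determine the order of the resulting bias for every distribution in the class, and its leading constant when the labels discretize a smooth target. The bias can cause an excess test error as large in order as the generalization gap. Consequently, the EOT labeling is not minimax optimal: merging adjacent classes beforehand improves its worst-case excess risk by a polynomial factor.

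## 1 Introduction

***Ordinal regression (OR)*** predicts a label in an ordered set $[K]=\{1,\ldots,K\}$. Many OR methods learn a ***one-dimensional transformation (1DT)*** of the explanatory variables and then apply a ***threshold labeling***, which divides the range of the 1DT into $K$ consecutive cells. Yamasaki (2023) showed that the customary choices of thresholds can be sub-optimal. That study proposed the ***empirical optimal threshold (EOT) labeling***, whose thresholds minimize the empirical task risk.

This additional optimization can overfit. Yamasaki (2023, Section 4) noted this risk and expected it to be mild, because only $K-1$ decision boundaries are adjusted. However, the amount that can be gained from sampling noise may depend on where the boundaries lie. If it does, the EOT labeling will be drawn to the places where overfitting is easiest. We therefore ask: *how large is the generalization gap of the EOT labeling, and which thresholds does this labeling actually estimate?*

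We study the zero-one task loss when many classes are plausible for each input, as in age estimation. Our findings are as follows.

- The EOT labeling implicitly maximizes the accuracy plus an explicit bonus, and the bonus is its generalization gap (Theorem 1). The bonus favors classes that are seldom predicted correctly.
- The resulting ***implicit bias*** equals, up to constant factors, a modulus of smoothness of the class-wise probabilities of correct prediction (Theorem 2).
- If the labels discretize a smooth target and $K^2\ll n\ll K^3$, the excess risk is asymptotically an explicit multiple of $K/n$. This leading term consists entirely of bias (Theorem 3).

On the basis of these findings, we propose in Section 4 to merge adjacent classes before optimizing the thresholds. This improves the worst-case excess risk by a factor that reaches the order $K^{2/3}$ (Theorem 4).

The proofs regard the EOT labeling as an optimal path in last-passage percolation. We add fictitious observations to the sample so that it becomes an exactly solvable model, and show that the EOT labeling can collect only a few of them. Section 5 describes the relation to previous studies, and all the proofs are in the appendices.

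## 2 Preliminaries

### 2.1 Formulation of EOT Labeling

Let $K\ge3$. Let $U$ be the value of the learned 1DT, scaled to lie in $[0,K]$, and let $Y\in[K]$ be the target variable. We write $p_k$ for the density of the measure $\Pr(U\in\cdot\,,Y=k)$.

A threshold vector $\boldsymbol t$ in $\mathcal T:=\{0=t_0\le t_1\le\cdots\le t_K=K\}$ predicts $k$ on the ***cell*** $[t_{k-1},t_k)$. Its ***true-positive masses*** and its task risk are

$$\mu_k(\boldsymbol t):=\int_{t_{k-1}}^{t_k}p_k(u)\,du,\qquad R(\boldsymbol t):=1-\sum_{k=1}^K\mu_k(\boldsymbol t).\tag{1}$$

Let $R_n(\boldsymbol t)$ be the error rate on $n$ independent copies of $(U,Y)$. The EOT thresholds $\hat{\boldsymbol t}$ are any measurable minimizer of $R_n$ over $\mathcal T$. Their ***generalization gap*** is $R(\hat{\boldsymbol t})-R_n(\hat{\boldsymbol t})$.

### 2.2 Formulation of Data Distribution

Fix a constant $B\ge1$. The parameter $S\in[1,K]$ below represents the number of classes that are plausible given $U$.

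**Assumption 1.** *The densities $p_k$ are positive and continuous. With $\Lambda_k:=\log(p_{k+1}/p_k)$, the following hold.*

*(i) $KS\max_kp_k(u)\in[1/B,B]$ for all $u$.*

*(ii) $S^2\{\Lambda_k(v)-\Lambda_k(u)\}/(v-u)\in[1/B,B]$ for all $u<v$ and $k\in[K-1]$.*

*(iii) There is $\boldsymbol t^*\in\mathcal T$ with $\Lambda_k(t_k^*)=0$ for $k\in[K-1]$ and $t_k^*-t_{k-1}^*\in[1/B,B]$ for $k\in[K]$.*

Condition (ii) relaxes the adjacent-category logit model, in which each $\Lambda_k$ is affine. The vector $\boldsymbol t^*$ gives the Bayes-optimal labeling of $U$. By (iii) it uses every class, and by (i) its accuracy has order $1/S$.

Throughout, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line. The same applies to the constants in $\asymp$ and $O(\cdot)$. We write

$$\|\boldsymbol d\|^2:=\frac1K\sum_{k=1}^{K-1}d_k^2,\qquad \|\boldsymbol d\|_S^2:=\frac1K\sum_{k=1}^{K-1}\min\{d_k^2,S^2\}.$$

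Appendix A shows that

$$R(\boldsymbol t)-R(\boldsymbol t^*)\asymp\|\boldsymbol t-\boldsymbol t^*\|_S^2/S^3\quad\text{for all }\boldsymbol t\in\mathcal T.\tag{2}$$

### 2.3 Formulation of Scope of This Study

We treat the 1DT as fixed, as it is when the thresholds are tuned on held-out data. Every effect found below is therefore caused by the labeling procedure. All the results suppose Assumption 1 and $KS\le n\le KS^5$, and we put

$$\rho:=\sqrt{\frac n{KS}},\qquad m:=\frac S{\sqrt\rho}=\left(\frac{KS^5}n\right)^{1/4}\in[1,S].\tag{3}$$

Here $\rho^2$ is the order of the number of correctly classified observations per class. The results are informative when $m$ is large.

For orientation, the MORPH experiment of Yamasaki (2023) has $K=55$, an accuracy near $1/8$, and $n\approx4\times10^4$. With $S=8$, the above range runs from $440$ to about $1.8\times10^6$.

## 3 Analysis of EOT Labeling

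### 3.1 Implicit Objective and Generalization Gap

We define the ***implicit objective***

$$J(\boldsymbol t):=\sum_{k=1}^K\mu_k(\boldsymbol t)+2\sum_{k=1}^K\sqrt{\frac{\mu_k(\boldsymbol t)}n}.\tag{4}$$

**Proposition 1.** *The function $J$ has a unique maximizer $\boldsymbol t^\circ$ in $\mathcal T$. Put $\rho_k:=\sqrt{n\mu_k(\boldsymbol t^\circ)}$ and $\omega_k:=1+1/\rho_k$. Then $\rho/B\le\rho_k\le B\rho$, $\;t_k^\circ-t_{k-1}^\circ\asymp1$, and $|t_k^\circ-t_k^*|\le Cm$. Moreover,*

$$\Lambda_k(t_k^\circ)=\log(\omega_k/\omega_{k+1}),\qquad \omega_kp_k=\max_j\omega_jp_j\ \text{ on }[t_{k-1}^\circ,t_k^\circ].\tag{5}$$

Thus $\boldsymbol t^\circ$ is Bayes-optimal for a cost-sensitive task, in which classes with smaller true-positive masses receive larger weights. The second term of $J(\boldsymbol t^\circ)$ is

$$G:=2\sum_{k=1}^K\sqrt{\frac{\mu_k(\boldsymbol t^\circ)}n}\asymp\sqrt{\frac K{Sn}}=\frac{m^2}{S^3}.\tag{6}$$

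**Theorem 1.** *The EOT thresholds satisfy*

*(i) $\mathbb E\|\hat{\boldsymbol t}-\boldsymbol t^\circ\|_S^2\le Cm^{4/3}$,*

*(ii) $\mathbb E|R(\hat{\boldsymbol t})-R(\boldsymbol t^\circ)|\le C\,(m^{4/3}+m^{2/3}\|\boldsymbol t^\circ-\boldsymbol t^*\|)/S^3$,*

*(iii) $\mathbb E[R(\hat{\boldsymbol t})-R_n(\hat{\boldsymbol t})]=\{1+O(m^{-1/3})\}\,G$.*

Statement (iii) gives the generalization gap with its leading constant. When $S\asymp K$, the gap has order $n^{-1/2}$, although $K-1$ parameters are tuned.

Statement (i) places $\hat{\boldsymbol t}$ within $O(m^{2/3})$ cells of $\boldsymbol t^\circ$ on average. The distance from $\boldsymbol t^\circ$ to $\boldsymbol t^*$ can have the larger order $m$, as we show next.

### 3.2 Size of Implicit Bias

Extend any $\boldsymbol\mu\in\mathbb R^K$ to all integer indices by $\mu_{1-k}=\mu_k$ and $\mu_{k+2K}=\mu_k$. With $\mu_k^*:=\mu_k(\boldsymbol t^*)$, define

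$$(\Gamma_l\boldsymbol\mu)_k:=\sum_{j=1}^l(\mu_{k+j}-\mu_{k+1-j}),\qquad \gamma:=KS\max_{1\le l\le m}\|\Gamma_l\boldsymbol\mu^*\|.\tag{7}$$

The ***imbalance*** $\gamma$ compares the true-positive mass of the $l$ classes above each threshold with that of the $l$ classes below it. It is always $O(m)$.

**Theorem 2.** *For every distribution satisfying Assumption 1,*

$$\|\boldsymbol t^\circ-\boldsymbol t^*\|\asymp\gamma,\qquad R(\boldsymbol t^\circ)-R(\boldsymbol t^*)\asymp(\gamma/m)^2\,G.$$

*If $\gamma\ge m^{2/3}$, then also*

$$\mathbb ER(\hat{\boldsymbol t})-R(\boldsymbol t^*)=\{1+O(m^{2/3}/\gamma)\}\,\{R(\boldsymbol t^\circ)-R(\boldsymbol t^*)\}.$$

The following example shows that the bias can be created by changing only the marginal distribution of the 1DT.

**Example 1.** *For an integer $0\le j\le K/2$, put $x=\pi j/K$ and let*

$$p_k(u)\propto\{3+\cos(xu)\}\exp\left\{-\frac{(u-k+1/2)^2}{2S^2}\right\}.$$

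*Then $\Lambda_k(u)=(u-k)/S^2$ and $t_k^*=k$, and Assumption 1 holds with an absolute constant $B_0$. The conditional distribution of $Y$ given $U$ does not depend on $j$.*

*By symmetry within each cell, $\mu_k^*=z\{3+c_j\cos(x(k-1/2))\}$ with $z\asymp1/(KS)$ and $c_j\in[1/\sqrt2,1]$. Hence $\gamma=0$ for $j=0$. For $j\ge1$,*

$$(\Gamma_l\boldsymbol\mu^*)_k=-2zc_j\sin(xk)\,\frac{\sin^2(xl/2)}{\sin(x/2)},\qquad\text{so}\qquad\gamma\asymp\min\{K/j,\;jm^2/K\}.$$

*The choice $j=\lceil K/(4m)\rceil$ gives $\gamma\asymp m$. For large $m$, the expected excess risk of the EOT labeling then has the same order as its generalization gap.* $\square$

### 3.3 Discretization of a Continuous Target

Ordinal data are often produced by cutting a continuous target into bins of equal length. In this case the bias has a closed form.

Let $(V,Z)$ have a density $f$ on $[0,1]^2$ that extends to a smooth positive function on a neighborhood of the square. Suppose that $\partial_v\partial_z\log f>0$ and $\partial_zf(v,v)=0$, so that $V$ is the conditional mode of $Z$. Put

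$$g(v):=f(v,v),\qquad\kappa(v):=(\partial_v\partial_z\log f)(v,v),\qquad\varphi:=\frac{g'}{2\kappa g^{3/2}}.$$

**Theorem 3.** *Let $U=KV$ and $Y=\lceil KZ\rceil$. If $n/K^2\to\infty$ and $n/K^3\to0$, then*

$$\mathbb E\left\|\frac{\sqrt n}{K^2}(\hat{\boldsymbol t}-\boldsymbol t^*)-\big(\varphi(k/K)\big)_k\right\|^2\to0,$$

$$\mathbb ER(\hat{\boldsymbol t})-R(\boldsymbol t^*)=\frac K{8n}\left\{\int_0^1\frac{g'(v)^2}{g(v)^2\kappa(v)}\,dv+o(1)\right\}.\tag{8}$$

The rescaled estimation error therefore has a non-random limit. The thresholds move in the direction in which the modal density $g$ increases, and the limit vanishes only if $g$ is constant.

## 4 Proposal of Merged EOT (MEOT) Labeling

The bias arises because many thresholds can follow the sampling noise together. This suggests optimizing fewer of them.

Let $r:=\lceil m^{2/3}\rceil$ and $K':=\lfloor K/r\rfloor$. The ***merged EOT (MEOT) labeling*** is computed as follows.

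1. For $i\in[K']$, merge the classes $(i-1)r+1,\ldots,ir$ into one class. Discard the observations with $Y>rK'$.
2. Compute EOT thresholds $0=v_0\le\cdots\le v_{K'}=K$ for the merged data.
3. Output $\tilde t_k:=v_{\lfloor k/r\rfloor}$.

The risk of $\tilde{\boldsymbol t}$ is evaluated on the original $K$ classes.

**Theorem 4.** *(i) For every distribution satisfying Assumption 1,*

$$\mathbb ER(\tilde{\boldsymbol t})-R(\boldsymbol t^*)\le Cm^{-2/3}\sqrt{K/(Sn)}.$$

*(ii) If $B\ge B_0$ and $m\ge C$, then the supremum of $\mathbb ER(\hat{\boldsymbol t})-R(\boldsymbol t^*)$ over these distributions has order $\sqrt{K/(Sn)}$.*

Thus, whatever the tie-breaking rule, the EOT labeling misses the minimax excess risk by a factor of at least $c(KS^5/n)^{1/6}$. This happens although the Bayes-optimal labeling is a threshold labeling and the risk grows quadratically around it.

For $S=K$ and $n=K^2$, the EOT labeling can lose a constant fraction of the Bayes accuracy. The MEOT labeling loses only a fraction $O(K^{-2/3})$.

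## 5 Relationship to Other Previous Studies

The EOT labeling is computed by dynamic programming (Lin & Li, 2006; Yamasaki, 2023), and Yamasaki & Tanaka (2024) studied its parallelization. Under the zero-one task loss, the same optimization problem appears as isotonic modal regression (Sager & Thisted, 1982) and as $L_0$ isotonic regression (Stout, 2021). These studies concern computation and consistency.

Generalization bounds for OR (Lin & Li, 2006; Agarwal, 2008) control the test error from above. Distribution-free multiclass theory determines worst-case rates up to logarithmic factors (Li et al., 2026). Neither identifies the gap or a bias for a given distribution. For fixed $K$, threshold estimators follow cube-root asymptotics (Kim & Pollard, 1990), and their fluctuations hide the bias.

The closest results concern longest increasing subsequences, since the optimal number of correct predictions is the length of a longest non-decreasing subsequence of the labels sorted by $U$. For uniform labels independent of $U$, this length is about $n/K+2\sqrt n$ (Seppäläinen, 1998; Johansson, 2001), which is the source of the constant 2 in (4).

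For inhomogeneous environments, variational laws of large numbers are known (Deuschel & Zeitouni, 1995; Rolla & Teixeira, 2008), and the square root in (4) is the counterpart of that in the Deuschel–Zeitouni functional. Such laws determine the optimal value up to a relative error $o(1)$. Here $G$ is only a fraction of order $1/\rho$ of the optimal value, so that precision does not detect the gap or the bias when $\rho\to\infty$.

Appendix B adapts several known tools:

- the stationary queueing model (O'Connell & Yor, 2002) with line-dependent rates (Seppäläinen & Krug, 1999);
- the comparison method of Cator & Groeneboom (2006) and Balázs et al. (2006);
- the exit-point argument of Emrah et al. (2021), based on an identity of Rains (2000);
- the construction of a confined path from blocks, as in Dey et al. (2018).

The exponent $2/3$ in our error terms is the usual wandering exponent (Johansson, 2000). We prove the versions that we need, because they must be uniform in $\rho$. To our knowledge, the comparison through fictitious observations with the weights (5), and its consequences for the gap and the bias, are new.

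## 6 Conclusion and Future Prospect

Under the zero-one task loss and Assumption 1, the EOT labeling approximately maximizes the sum of its test accuracy and its own generalization gap. We obtained the gap, determined the bias that it causes, and showed that merging classes improves the worst-case excess risk by a polynomial factor.

This study is theoretical, and its error terms have unspecified constants, so the size of the effect on real-world datasets remains to be measured. It also leaves open other task losses and the case in which the 1DT and the thresholds are learned from the same data.

## References

S. Agarwal. Generalization bounds for some ordinal regression algorithms. *Algorithmic Learning Theory*, 2008.

M. Balázs, E. Cator, and T. Seppäläinen. Cube root fluctuations for the corner growth model associated to the exclusion process. *Electronic Journal of Probability*, 11, 2006.

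E. Cator and P. Groeneboom. Second class particles and cube root asymptotics for Hammersley's process. *Annals of Probability*, 34, 2006.

J.-D. Deuschel and O. Zeitouni. Limiting curves for i.i.d. records. *Annals of Probability*, 23, 1995.

P. S. Dey, M. Joseph, and R. Peled. Longest increasing path within the critical strip. arXiv:1808.08407, 2018.

E. Emrah, C. Janjigian, and T. Seppäläinen. Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique. arXiv:2105.09402, 2021.

K. Johansson. Transversal fluctuations for increasing subsequences on the plane. *Probability Theory and Related Fields*, 116, 2000.

K. Johansson. Discrete orthogonal polynomial ensembles and the Plancherel measure. *Annals of Mathematics*, 153, 2001.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

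H.-T. Lin and L. Li. Large-margin thresholded ensembles for ordinal regression: Theory and practice. *Algorithmic Learning Theory*, 2006.

N. O'Connell and M. Yor. A representation for non-colliding random walks. *Electronic Communications in Probability*, 7, 2002.

E. M. Rains. A mean identity for longest increasing subsequence problems. arXiv:math/0004082, 2000.

L. T. Rolla and A. Q. Teixeira. Last passage percolation in macroscopically inhomogeneous media. *Electronic Communications in Probability*, 13, 2008.

T. W. Sager and R. A. Thisted. Maximum likelihood estimation of isotonic modal regression. *Annals of Statistics*, 10, 1982.

T. Seppäläinen. Hydrodynamic scaling, convex duality and asymptotic shapes of growth models. *Markov Processes and Related Fields*, 4, 1998.

T. Seppäläinen and J. Krug. Hydrodynamics and platoon formation for a totally asymmetric exclusion model with particlewise disorder. *Journal of Statistical Physics*, 95, 1999.

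Q. F. Stout. $L_0$ isotonic regression with secondary objectives. arXiv:2106.00279, 2021.

R. Yamasaki. Optimal threshold labeling for ordinal regression methods. *Transactions on Machine Learning Research*, 2023.

R. Yamasaki and T. Tanaka. Parallel algorithm for optimal threshold labeling of ordinal regression methods. arXiv:2405.12756, 2024.

## A Proof of Properties of Task Risk and Implicit Objective

In the appendices, we write $q:=1/(KS)$ and $w:=m^{2/3}$. Thus $nq=\rho^2$ and $1\le w\le m\le S$.

Suppose that $u$ lies in the $j$-th cell of $\boldsymbol t^*$. Then $p_j(u)=\max_ip_i(u)\asymp q$. Also, $\log\{p_j(u)/p_k(u)\}$ is the sum of $|\Lambda_i(u)|\asymp|u-t_i^*|/S^2$ over the $|j-k|$ thresholds between the two cells. Hence

$$c\,|j-k|(|j-k|-1)/S^2\le\log\{p_j(u)/p_k(u)\}\le C(j-k)^2/S^2.\tag{9}$$

It follows that, with $x=|u-t_k^*|$,

$$cq\,e^{-Cx^2/S^2}\le p_k(u),\ p_{k+1}(u)\le Cq\,e^{-cx^2/S^2}.\tag{10}$$

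For any weights $\alpha_k$ and any $\boldsymbol t,\boldsymbol t'\in\mathcal T$, collecting the terms that contain each threshold gives

$$\sum_{k=1}^K\alpha_k\{\mu_k(\boldsymbol t')-\mu_k(\boldsymbol t)\}=\sum_{k=1}^{K-1}\int_{t_k'}^{t_k}(\alpha_{k+1}p_{k+1}-\alpha_kp_k).\tag{11}$$

By the mean value theorem, $p_{k+1}-p_k$ is $\Lambda_k$ times a number between $p_k$ and $p_{k+1}$. Therefore (10) gives

$$\int_{t_k^*}^u(p_{k+1}-p_k)\asymp q\min\{(u-t_k^*)^2,S^2\}/S^2.\tag{12}$$

Equations (11) and (12) prove (2).

*Proof of Proposition 1.* A maximizer $\boldsymbol t^\circ$ exists by compactness. It has no empty cell. Otherwise some empty cell would be adjacent to a non-empty one, and moving their common threshold by a small $\eta$ would gain a term of order $\sqrt\eta$ at a cost of order $\eta$.

Hence $\partial J/\partial t_k=\omega_kp_k(t_k^\circ)-\omega_{k+1}p_{k+1}(t_k^\circ)$ vanishes, which is the first part of (5). It follows that

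$$\log\frac{\omega_{k+1}p_{k+1}(u)}{\omega_kp_k(u)}=\Lambda_k(u)-\Lambda_k(t_k^\circ).\tag{13}$$

This has the sign of $u-t_k^\circ$, which proves the second part of (5).

Let $\rho_k$ be the largest of $\rho_1,\ldots,\rho_K$, so that $\omega_k$ is the smallest weight. Then (5) gives $t_{k-1}^\circ\ge t_{k-1}^*$ and $t_k^\circ\le t_k^*$. Thus $\rho_k^2\le n\mu_k^*\le B^2\rho^2$. For the smallest $\rho_k$ the inclusion of cells is reversed, and $\rho_k^2\ge\rho^2/B^2$.

In particular, $1<\omega_k\le1+B/\rho$. By (5), $\log(\max_jp_j/p_k)\le B/\rho$ on the $k$-th cell of $\boldsymbol t^\circ$. Hence $p_k\asymp q$ there, and the cell has length of order 1. Applying (9) at $u=t_k^\circ$ gives $|t_k^\circ-t_k^*|\le C(1+S/\sqrt\rho)\le Cm$.

Since $m\le S$, the bounds (10) also hold with $x=|u-t_k^\circ|$. Using (11) and (13), we obtain, as for (2),

$$\sum_k\omega_k\{\mu_k(\boldsymbol t^\circ)-\mu_k(\boldsymbol t)\}\asymp\|\boldsymbol t-\boldsymbol t^\circ\|_S^2/S^3.\tag{14}$$

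By concavity of the square root, $J(\boldsymbol t^\circ)-J(\boldsymbol t)$ is at least the left-hand side of (14). This proves uniqueness. $\square$

## B Proof of Concentration and Generalization Gap

Let $N_1,\ldots,N_K$, called ***lines***, be independent Poisson processes on $\mathbb R$ with rates $a_k:=1/\omega_k=\rho_k/(1+\rho_k)$. A ***block*** is a set of consecutive lines, which we renumber $1,\ldots,M$.

A ***path*** from $x$ to $y$ across a block is a sequence $x=s_0\le\cdots\le s_M=y$. Its ***weight*** is $\sum_kN_k[s_{k-1},s_k)$, and $L(x,y)$ denotes the largest weight. The coordinatewise minimum and maximum of two paths are paths with the same total weight. Consequently,

$$L(x,y')+L(x',y)\le L(x,y)+L(x',y')\quad\text{for }x\le x'\le y\le y'.\tag{15}$$

The following proof uses Lemmas 1 and 3, which are given after it.

*Proof of Theorem 1.* **Embedding.** Put $b:=n\max_j\omega_jp_j$, $\;\tau(u):=\int_0^ub$, and $s_k^\circ:=\tau(t_k^\circ)$. By (5),

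$$s_k^\circ-s_{k-1}^\circ=\rho_k(1+\rho_k),\qquad\Phi:=nJ(\boldsymbol t^\circ)=s_K^\circ+\sum_k\rho_k.$$

Consider a sample whose size $\nu$ is Poisson with mean $n$. Its classes form independent Poisson processes with intensities $np_k$. Add to class $k$ independent ***fictitious points*** with intensity $a_kb-np_k\ge0$. The map $\tau$ sends the resulting processes to $N_1,\ldots,N_K$ on $[0,s_K^\circ]$, and sends threshold vectors to paths.

Since $a_k\asymp1$, equation (14) shows that the mean number of fictitious points on the path of a fixed $\boldsymbol t$ is

$$D(\boldsymbol t)=\sum_ka_k\int_{t_{k-1}}^{t_k}(b-n\omega_kp_k)\asymp\frac n{S^3}\|\boldsymbol t-\boldsymbol t^\circ\|_S^2=\frac{K\rho}{m^2}\|\boldsymbol t-\boldsymbol t^\circ\|_S^2.\tag{16}$$

Conditionally on the lines, a point of class $k$ at $u$ is fictitious with probability $1-\omega_kp_k(u)/\max_i\omega_ip_i(u)$. If $u$ is in the $j$-th cell of $\boldsymbol t^\circ$, summing (13) bounds this probability by

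$$C(j-k)^2/S^2.\tag{17}$$

**A path with few fictitious points.** Divide the lines into $O(K/m)$ blocks of at most $m$ lines. Across each block, take an optimal path between the corresponding points $s_k^\circ$, chosen as a function of the lines only. Let $\boldsymbol s$ be the concatenation of these paths. By Lemma 3, its mean weight is at least

$$\Phi-C(K/m)\rho m^{1/3}=\Phi-CK\rho/w,$$

and $\Pr(|s_k-s_k^\circ|>rw\rho^2)\le Ce^{-cr^3}$ for all $k$ and $r\ge0$.

Next divide the lines into $O(K/w)$ groups of at most $w$ consecutive lines. For the group $i+1,\ldots,j$, let $E_r$ be the event that $r$ is the least positive integer for which both $|s_i-s_i^\circ|$ and $|s_j-s_j^\circ|$ are at most $rw\rho^2$.

On $E_r$, this part of the path lies in $[s_i^\circ-rw\rho^2,\,s_j^\circ+rw\rho^2]$. Each of its points is fictitious with conditional probability at most $Cr^2w^2/S^2$, by (17). Its weight is at most the largest weight across that fixed interval, whose $L^2$ norm is at most $Crw\rho^2$ by Lemma 1. By the Cauchy–Schwarz inequality, the mean number of fictitious points on this part is at most

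$$C\sum_{r\ge1}\frac{r^3w^3\rho^2}{S^2}\Pr(E_r)^{1/2}\le\frac{Cw^3\rho^2}{S^2}=C\rho.$$

Let $A_j$ be the expected optimal training accuracy for $j$ observations, with $jA_j:=0$ for $j=0$. Summing over the groups, we obtain

$$\mathbb E[\nu A_\nu]\ge\Phi-CK\rho/w.\tag{18}$$

**Fixed sample size.** The sequence $jA_j$ is non-decreasing. The sequence $A_j$ is non-increasing, since deleting a uniformly chosen observation preserves the accuracy of the previously optimal thresholds in expectation. Also, $\mathbb E(\nu-n)_+=\mathbb E(n-\nu)_+\le\sqrt n/2$. Hence

$$\mathbb E[\nu A_\nu]\le(n+\sqrt n/2)A_n.\tag{19}$$

Now compute $\hat{\boldsymbol t}$ from $n$ observations and draw $\nu$ independently. Resize the sample to $\nu$ by deleting uniformly chosen observations or adding new ones. On average, $\hat{\boldsymbol t}$ correctly classifies at least $(n-\sqrt n/2)A_n$ observations of the resized sample.

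Add the fictitious points, which are independent of $\hat{\boldsymbol t}$. The weight of the path $\tau(\hat{\boldsymbol t})$ is at most $L(0,s_K^\circ)$, whose mean is at most $\Phi$ by Lemma 1. Therefore

$$(n-\sqrt n/2)A_n+\mathbb ED(\hat{\boldsymbol t})\le\Phi.\tag{20}$$

Since $\Phi\le CK\rho^2$, this implies $\sqrt nA_n\le2\Phi/\sqrt n\le C\rho\sqrt{K/S}\le CK\rho/w$. Combining (18)–(20), we get

$$\mathbb ED(\hat{\boldsymbol t})\le CK\rho/w,\qquad|A_n-J(\boldsymbol t^\circ)|\le CK\rho/(nw)\le CG/w.\tag{21}$$

**Proof of (i).** Equations (16) and (21) give the bound $Cm^2/w=Cm^{4/3}$.

**Proof of (ii).** With $x=|u-t_k^\circ|$, the bounds (10) centered at $t_k^\circ$ give

$$|p_{k+1}(u)-p_k(u)|\le CqS^{-2}(x+|t_k^\circ-t_k^*|)\,e^{-cx^2/S^2}.$$

By (11) and the Cauchy–Schwarz inequality,

$$|R(\hat{\boldsymbol t})-R(\boldsymbol t^\circ)|\le CS^{-3}\|\hat{\boldsymbol t}-\boldsymbol t^\circ\|_S\,\big(\|\hat{\boldsymbol t}-\boldsymbol t^\circ\|_S+\|\boldsymbol t^\circ-\boldsymbol t^*\|\big).$$

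Take expectations and apply (i).

**Proof of (iii).** Since $J(\boldsymbol t^\circ)=1-R(\boldsymbol t^\circ)+G$, the expected gap equals

$$G+\{A_n-J(\boldsymbol t^\circ)\}+\mathbb E[R(\hat{\boldsymbol t})-R(\boldsymbol t^\circ)].$$

The second term is $O(Gm^{-2/3})$ by (21). The third is $O(m^{5/3}/S^3)=O(Gm^{-1/3})$ by (ii) and Proposition 1. $\square$

We now prove the auxiliary lemmas. For a block and $\theta>\max_ka_k$, let the ***boundary*** $X_0$ be the counting function of an independent Poisson process of rate $\theta$. That is, $X_0(0)=0$, and $X_0(y)-X_0(x)$ counts the points in $[x,y)$. Define

$$X_k(y):=\max_{x\le y}\{X_{k-1}(x)+N_k[x,y)\},\qquad Q_k:=X_k-X_{k-1}.$$

Then $X_M(y)=\max_{x\le y}\{X_0(x)+L(x,y)\}$. We call the maximizers $x$ in this formula the ***entry points*** for $y$.

**Lemma 1.** *Each $X_k$ has the increments of a Poisson process of rate $\theta$. The variables $Q_k(0)$ are independent, with $\Pr(Q_k(0)\ge j)=(a_k/\theta)^j$. For $y\ge0$, the variable $L(0,y)$ has mean at most $y+\sum_k\rho_k$ and $L^2$ norm at most $C(y+M\rho)$.*

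*Proof of Lemma 1.* This is Burke's theorem in the form used by O'Connell & Yor (2002). The process $Q_1$ is a stationary M/M/1 queue with arrivals $N_1$ and service attempts $X_0$. The jumps of $X_1$ are the arrivals and the unused service attempts.

Time reversal preserves the law of this queue, exchanges arrivals with departures, and retains the unused attempts. It therefore maps the jumps of $X_1$ to the service attempts. Hence these jumps form a Poisson process of rate $\theta$, and those before time 0 are independent of $Q_1(0)$. The variables $Q_2(0),\ldots,Q_M(0)$ depend only on those jumps and on $N_2,\ldots,N_M$, so induction applies.

For the last assertion take $\theta=1$. Then $L(0,y)\le\sum_kQ_k(0)+\{X_M(y)-X_M(0)\}$, and $Q_k(0)$ is geometric with mean $\rho_k$. $\square$

Put $T(\theta):=\sum_ka_k/(\theta-a_k)^2$, where the sum is over the block, and put $c_0:=1/(8B)$. For $|\theta-1|\le2c_0/\rho$, we have $\theta\asymp1$ and $\theta-a_k\asymp1/\rho$. Hence $-T'(\theta)\asymp M\rho^3$ for a block of $M$ lines. Note also that $T(1)=\sum_k\rho_k(1+\rho_k)$.

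**Lemma 2.** *Consider a block of at most $M$ lines. Let $|\theta-1|\le c_0/\rho$, $\;0<\eta\le1$, and $y\in\mathbb R$. With probability at least $1-2e^{-c\eta^3M}$, every entry point for $y$ is at distance less than $\eta M\rho^2$ from $y-T(\theta)$.*

*Proof of Lemma 2.* Couple the boundaries $X_0^\alpha$ of all rates $\alpha$ so that their point sets increase with $\alpha$. For $y\ge0$, define

$$\Pi^-(\alpha):=\max_{x\le0}\{X_0^\alpha(x)+L(x,y)\},\qquad\Pi^+(\beta):=\max_{0\le x\le y}\{X_0^\beta(x)+L(x,y)\}.$$

Then $\Pi^-$ is non-increasing and $\Pi^+$ is non-decreasing. Put $\Pi(\alpha,\beta):=\max\{\Pi^-(\alpha),\Pi^+(\beta)\}$. We claim that, for $\alpha,\beta>\max_ka_k$,

$$\mathbb E\big[(\alpha/\beta)^{\Pi(\alpha,\beta)}\big]=e^{F(\alpha)-F(\beta)},\qquad F(\theta):=\theta y+\sum_k\log(1-a_k/\theta).\tag{22}$$

Indeed, use the boundary with rate $\alpha$ to the left of 0 and rate $\beta$ to the right. Then $\Pi(\alpha,\beta)=\sum_kQ_k(0)+I$, where $I$ is the increment of the last $X_k$ over $[0,y)$. The variable $I$ is a function of $(Q_k(0))_k$ and the points in $[0,y)$, and these two are independent.

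Weighting by $(\alpha/\beta)^{\sum_kQ_k(0)}$ changes the geometric ratios from $a_k/\alpha$ to $a_k/\beta$ and produces the factor $\prod_k(1-a_k/\alpha)/(1-a_k/\beta)$. Under the new law, $I$ is Poisson with mean $\beta y$ by Lemma 1. It contributes the factor $e^{(\alpha-\beta)y}$, which proves (22).

We will use $\frac{d^2}{dv^2}F(e^v)=e^v\{y-T(e^v)\}$. Let $\lambda:=c_1\eta/\rho$ with a small constant $c_1$. By translation invariance, it suffices to treat the following two cases.

First let $y=T(\theta)+\eta M\rho^2$, and consider the event that some entry point is at most 0. Put $\theta_j:=\theta e^{-j\lambda}$. On this event,

$$\Pi^-(\theta_1)\ge\Pi^-(\theta_0)\ge\Pi^+(\theta_0)\ge\Pi^+(\theta_2),$$

so $(\theta_1/\theta_0)^{\Pi(\theta_1,\theta_0)}(\theta_1/\theta_2)^{\Pi(\theta_1,\theta_2)}=1$. Take square roots, and apply the Cauchy–Schwarz inequality and (22). The probability of the event is at most

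$$\exp\left[-\tfrac12\{F(\theta_0)-2F(\theta_1)+F(\theta_2)\}\right].$$

For small $c_1$, we have $y-T\ge\eta M\rho^2/2$ on $[\theta_2,\theta_0]$. The second difference is thus at least $c\lambda^2\eta M\rho^2$, which has order $\eta^3M$.

Next let $y=T(\theta)-\eta M\rho^2$, and consider the event that some entry point is at least 0. We may assume $y\ge0$. With $\theta_j:=\theta e^{j\lambda}$, this event implies $\Pi(\theta_0,\theta_1)=\Pi(\theta_2,\theta_1)$. The same argument bounds its probability by $\exp[\frac12\{F(\theta_0)-2F(\theta_1)+F(\theta_2)\}]$. The second difference is now at most $-c\eta^3M$. $\square$

**Lemma 3.** *For a block of $M$ lines, put $s_k^\circ:=\sum_{i\le k}\rho_i(1+\rho_i)$ and $T:=s_M^\circ=T(1)$.*

*(i) For each $k$ and $r\ge0$, with probability at least $1-Ce^{-cr^3}$, every optimal path from 0 to $T$ satisfies $|s_k-s_k^\circ|\le rM^{2/3}\rho^2$.*

*(ii) $\mathbb EL(0,T)\ge T+\sum_k\rho_k-C\rho M^{1/3}$.*

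*Proof of Lemma 3.* For $0<\eta\le c_0$, put $\theta_\pm:=1\pm\eta/\rho$ and $z:=C_1\eta M\rho^2$, where $C_1$ is a large constant. Both $T-T(\theta_+)$ and $T(\theta_-)-T$ have order $\eta M\rho^2$. We apply Lemma 2 a bounded number of times, with a small constant multiple of $\eta$ in place of $\eta$. The exceptional events have total probability at most $Ce^{-c\eta^3M}$, and we argue outside them.

**Proof of (i).** For the boundary of rate $\theta_+$, the entry points for $T$ are positive. Call a path ending at $T$ *extremal* if it maximizes the sum of $X_0(s_0)$ and its weight. The $k$-th coordinate of an extremal path is an entry point for the lines $k+1,\ldots,M$ with boundary $X_k$. By Lemmas 1 and 2, it is at most $s_k^\circ+z$.

Let $\boldsymbol s$ be an optimal path from 0 to $T$, and let $\boldsymbol s'$ be extremal. Their coordinatewise minimum has the endpoints of $\boldsymbol s$, and their maximum has those of $\boldsymbol s'$. Since the total weight is preserved, the maximum is also extremal. Thus $s_k\le s_k^\circ+z$. Using $\theta_-$ in the same way gives $s_k\ge s_k^\circ-z$.

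This proves (i) for $r\le C_1c_0M^{1/3}$. Since $|s_k-s_k^\circ|\le T\le CM\rho^2$ always holds, decreasing $c$ covers all larger $r$.

**Proof of (ii).** Let $X_0$ have rate 1, and put $\Delta:=X_M(T)-L(0,T)\ge0$. Since $\mathbb EX_M(T)=T+\sum_k\rho_k$, it suffices to show $\mathbb E\Delta\le C\rho M^{1/3}$. By Lemma 2, the entry points for $T$ lie in $[-z,z]$.

Take independent Poisson counting functions $X^\pm$ of rates $\theta_\pm$, and define

$$W^\pm(x):=\max_{y\ge x}\{L(x,y)-X^\pm(y)\}.$$

Lemmas 1 and 2 apply after reversing time and the order of the lines; the choice between $[x,y)$ and $(x,y]$ plays no role in their proofs. Thus $-W^\pm$ has Poisson increments of rate $\theta_\pm$, and maximizers $y_\pm$ at $x=0$ satisfy $y_+<T<y_-$.

Inequality (15) now gives

$$L(x,T)-L(0,T)\le\begin{cases}L(x,y_-)-L(0,y_-)\le W^-(x)-W^-(0),&0\le x\le T,\\ L(x,y_+)-L(0,y_+)\le W^+(x)-W^+(0),&x\le0.\end{cases}$$

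Hence

$$\Delta\le\max_\pm\max_{|x|\le z}\{X_0(x)+W^\pm(x)-W^\pm(0)\}.$$

The mean of the expression in braces is at most $\eta z/\rho=C_1\eta^2M\rho$. By the exponential maximal inequality, each of the three counting functions deviates from its mean by more than $v$ somewhere on $[-z,z]$ with probability at most $4\exp(-c\min\{v^2/z,v\})$. Taking $v=\eta^2M\rho$, we obtain

$$\Pr(\Delta>C\eta^2M\rho)\le Ce^{-c\eta^3M}\quad\text{for }0<\eta\le c_0.\tag{23}$$

Finally, $\Delta$ is at most $X_M(T)$ minus the weight of the path $\boldsymbol s^\circ$. This difference is $\sum_kQ_k(0)$ plus the difference of two Poisson variables with means $T$ and $\sum_k\rho_k^2=T-\sum_k\rho_k$. Its $L^2$ norm is thus at most $CM\rho$. Integrate (23), and use the Cauchy–Schwarz inequality beyond its range, to get

$$\mathbb E\Delta\le C\rho M^{1/3}+CM\rho\,e^{-cM}\le C\rho M^{1/3}.\qquad\square$$

## C Proof of Formulas for Implicit Bias

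Let $\boldsymbol t\in\mathcal T$ and $\boldsymbol d:=\boldsymbol t-\boldsymbol t^*$, and suppose that $|d_k|\le CS$. Put $y_k:=\int_{t_k^*}^{t_k}p_k$ and $e_k:=\int_{t_k^*}^{t_k}(p_{k+1}-p_k)$, with $y_0=y_K=e_0=0$. By (10) and (12),

$$\mu_k(\boldsymbol t)=\mu_k^*+y_k-y_{k-1}-e_{k-1},\qquad|y_k|\asymp q|d_k|,\qquad e_k\asymp\frac{qd_k^2}{S^2}\le\frac{Cq|d_k|}S.\tag{24}$$

We also need a comparison inequality. Given numbers $\mu_k'\asymp q$, put $\omega_k':=1+(n\mu_k')^{-1/2}$. By (11),

$$H(\boldsymbol t):=\sum_k\omega_k'\{\mu_k^*-\mu_k(\boldsymbol t)\}=\sum_{k=1}^{K-1}\{\omega_{k+1}'e_k+(\omega_{k+1}'-\omega_k')y_k\}.\tag{25}$$

Expanding the square shows that

$$J(\boldsymbol t)=\text{const}-H(\boldsymbol t)-\sum_k\frac{\big(\sqrt{\mu_k(\boldsymbol t)}-\sqrt{\mu_k'}\big)^2}{\sqrt{n\mu_k'}}.$$

Thus, for any $\boldsymbol t'\in\mathcal T$, the inequality $J(\boldsymbol t^\circ)\ge J(\boldsymbol t')$ implies

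$$H(\boldsymbol t^\circ)\le H(\boldsymbol t')+\frac C{q\rho}\sum_k\{\mu_k(\boldsymbol t')-\mu_k'\}^2.\tag{26}$$

*Proof of Theorem 2.* Let $\boldsymbol d=\boldsymbol t^\circ-\boldsymbol t^*$ and $\mu_k^\circ=\mu_k(\boldsymbol t^\circ)$. We use the identity

$$(\Gamma_l\boldsymbol\mu)_k=\sum_{i,j=0}^{l-1}(\mu_{k+i-j+1}-\mu_{k+i-j}),\tag{27}$$

and the fact that shifts preserve sums of squares over a full period $2K$.

**Lower bound.** By (5), $|\log(\omega_k/\omega_{k+1})|\le B|d_k|/S^2$. The left-hand side has order $|\mu_{k+1}^\circ-\mu_k^\circ|/(q\rho)$, so $|\mu_{k+1}^\circ-\mu_k^\circ|\le Cq|d_k|/m^2$. By (27), $\|\Gamma_l\boldsymbol\mu^\circ\|\le Cq\|\boldsymbol d\|$ for $l\le m$.

Apply $\Gamma_l$ to the first formula of (24), extending $(y_k)$ to an odd $2K$-periodic sequence. The terms $y_k-y_{k-1}$ become $y_{k+l}-2y_k+y_{k-l}$, which has norm at most $Cq\|\boldsymbol d\|$. The terms $e_{k-1}$ contribute at most $Cq(l/S)\|\boldsymbol d\|\le Cq\|\boldsymbol d\|$. Hence $\gamma\le C\|\boldsymbol d\|$.

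**Upper bound.** Let $l:=\lceil\varepsilon m\rceil\le m$, where $\varepsilon\le1/2$ is a small constant. Define

$$\mu_k':=\frac1{l^2}\sum_{i,j=0}^{l-1}\mu_{k+i-j}^*,\qquad y_k':=\sum_{i=1}^{l-1}\frac{l-i}{l^2}(\Gamma_i\boldsymbol\mu^*)_k.$$

Since $(\Gamma_i\boldsymbol\mu)_k-(\Gamma_i\boldsymbol\mu)_{k-1}=\mu_{k+i}-2\mu_k+\mu_{k-i}$, we have $\mu_k'=\mu_k^*+y_k'-y_{k-1}'$. Moreover, $y_0'=y_K'=0$, $\;\|\boldsymbol y'\|\le q\gamma$, and $|y_k'|\le Cq(l-1)\le C\varepsilon qS$.

Extend each $p_k$ beyond $[0,K]$ by its endpoint values, and define $t_k'$ by $\int_{t_k^*}^{t_k'}p_k=y_k'$. For small $\varepsilon$, we have $|t_k'-t_k^*|\le C|y_k'|/q\le C\varepsilon S$. As in (24),

$$\int_{t_{k-1}'}^{t_k'}p_k=\mu_k'+O(|y_{k-1}'|/S).$$

This is positive for small $\varepsilon$, so $\boldsymbol t'\in\mathcal T$. It also follows that $\|\boldsymbol t'-\boldsymbol t^*\|\le C\gamma$, and that the last term of (26) is at most $C\gamma^2/S^3$.

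By (27) and $l^2\rho\asymp S^2$, we have $|\omega_{k+1}'-\omega_k'|\le C|(\Gamma_l\boldsymbol\mu^*)_k|/(qS^2)$. Therefore (24) and (25) give

$$H(\boldsymbol t')\le C\gamma^2/S^3,\qquad H(\boldsymbol t^\circ)\ge(c\|\boldsymbol d\|^2-C\gamma\|\boldsymbol d\|)/S^3.$$

Now (26) implies $\|\boldsymbol d\|\le C\gamma$.

The statements about the risk follow from (2), (6), and Theorem 1 (ii). $\square$

*Proof of Theorem 3.* In this proof the constants depend on $f$. We have $p_k(u)=K^{-1}\int_{(k-1)/K}^{k/K}f(u/K,z)\,dz$ and $\Lambda_k(u)=K^{-1}\Psi(u/K,k/K,1/K)$, where

$$\Psi(v,z,h):=\frac1h\log\frac{\int_z^{z+h}f(v,\cdot)}{\int_{z-h}^zf(v,\cdot)}.$$

The function $\Psi$ is smooth and even in $h$, and $\Psi(v,z,0)=\partial_z\log f$. By the implicit function theorem, $t_k^*=K\zeta(k/K,1/K)$ for $k\in[K-1]$, where $\zeta(z,h)-z$ and its $z$-derivative are $O(h^2)$.

Thus Assumption 1 holds with $S=K$ for large $K$, and $\rho=\sqrt n/K\to\infty$. Also,

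$$K^2\mu_k^*=g((k-1/2)/K)+O(K^{-2}),$$

except that the error is $O(K^{-1})$ for $k=1,K$.

Take $\mu_k'=\mu_k^*$ in (25), and let a subscript $k$ on $g,\kappa,\varphi$ denote evaluation at $k/K$. Then $\omega_k'=1+o(1)$ and

$$K\rho\,(\omega_{k+1}'-\omega_k')=-\kappa_k\varphi_k+O(K^{-1}),$$

except that the error is $O(1)$ for $k=1,K-1$.

Write $\boldsymbol t-\boldsymbol t^*=(K/\rho)\boldsymbol x$, and suppose that $\max_k|t_k-t_k^*|=o(K)$. This holds for $\boldsymbol t^\circ$ by Proposition 1. Then, uniformly in $k$,

$$e_k=\{1+o(1)\}\frac{g_k\kappa_kx_k^2}{2n},\qquad y_k=\{1+o(1)\}\frac{g_kx_k}{K\rho}.\tag{28}$$

Substituting into (25) gives

$$\frac nKH(\boldsymbol t)=\frac1K\sum_k\frac{g_k\kappa_k}2\{(x_k-\varphi_k)^2-\varphi_k^2\}+o(1+\|\boldsymbol x\|^2).\tag{29}$$

Fix a smooth $\psi$ with $\psi(0)=\psi(1)=0$, and set $t_k':=t_k^*+(K/\rho)\psi(k/K)$. Each cell moves by $O_\psi(K/\rho)$ and changes its length by $O_\psi(1/\rho)$, so $\boldsymbol t'\in\mathcal T$ eventually. Since the derivative of $p_k$ is $O(q/K)$, we have $\mu_k(\boldsymbol t')-\mu_k^*=O_\psi(q/\rho)$. The last term of (26) is therefore $O_\psi(1/(K\rho^3))=o(K/n)$.

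Equations (26) and (29) now yield

$$\limsup\|\boldsymbol x^\circ-(\varphi_k)_k\|^2\le C\int_0^1(\psi-\varphi)^2.$$

The right-hand side can be made arbitrarily small, so $\|\boldsymbol x^\circ-(\varphi_k)_k\|\to0$. By (28),

$$R(\boldsymbol t^\circ)-R(\boldsymbol t^*)=\sum_ke_k=\frac Kn\left\{\int_0^1\frac{g\kappa\varphi^2}2+o(1)\right\},$$

which is the right-hand side of (8).

Finally, $m^{2/3}/(K/\rho)=n^{1/3}/K\to0$, and $\|\cdot\|_S=\|\cdot\|$ on differences of threshold vectors because $S=K$. Theorem 1 (i) and (ii) thus transfer both conclusions from $\boldsymbol t^\circ$ to $\hat{\boldsymbol t}$. $\square$

## D Performance Guarantee of Merged EOT Labeling

*Proof of Theorem 4.* **Proof of (i).** Let $P_i$ be the sum of $p_k$ over the $i$-th merged class. For $i\in[K'-1]$, let $W_i(u)$ be the number of observations of merged class $i$ with $U<u$, minus that of merged class $i+1$. Up to an additive term that does not depend on the thresholds, the number of correct predictions is $\sum_iW_i(v_i)$. Optimality gives

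$$\sum_i\{W_i(v_i)-W_i(t_{ir}^*)\}\ge0.\tag{30}$$

Put $x_i(u):=\min\{|u-t_{ir}^*|,S\}/r$ and $\sigma:=\rho r$. Note that $\rho^2r^4/S^2\asymp\sigma$.

The function $P_{i+1}-P_i$ is a sum of $r^2$ terms $p_{j+1}-p_j$ with $|j-ir|<r$. For each term, split the integral at $t_j^*$ and apply (12). This gives

$$\mathbb E[W_i(u)-W_i(t_{ir}^*)]=-n\int_{t_{ir}^*}^u(P_{i+1}-P_i)\le\sigma\{C-2c\,x_i(u)^2\}.\tag{31}$$

Let $\xi_i(u)$ be $W_i(u)-W_i(t_{ir}^*)$ minus its mean, and let $Z_j:=\sup\{|\xi_i(u)|:x_i(u)\le2^j\}$. Symmetrization and Doob's inequality give

$$\mathbb EZ_j^2\le Cn\int_{\{x_i\le2^j\}}(P_i+P_{i+1})\le C2^j\sigma^2.$$

When $2^jr\ge S$, the last inequality uses $\int p_k\le CqS$, which follows from (10).

Divide the range of $x_i$ into dyadic intervals and use $(Z-a)_+\le Z^2/(4a)$. Then

$$\mathbb E\sup_u\{\xi_i(u)-c\sigma x_i(u)^2\}\le\mathbb EZ_0+\sum_{j\ge1}\frac{\mathbb EZ_j^2}{c\sigma4^j}\le C\sigma.$$

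Together with (30) and (31), this proves $\sum_i\mathbb E[x_i(v_i)^2]\le CK'$.

For $i=\lfloor k/r\rfloor\in[K'-1]$, we have $|\tilde t_k-t_k^*|\le|v_i-t_{ir}^*|+Br$. For $i=0$ or $i=K'$, we have $|\tilde t_k-t_k^*|\le Br$. Hence

$$\mathbb E\|\tilde{\boldsymbol t}-\boldsymbol t^*\|_S^2\le Cr^2\le Cm^{4/3},$$

and (2) and (6) give the claim.

**Proof of (ii).** Proposition 1 and Theorem 1 (i) give $\mathbb E\|\hat{\boldsymbol t}-\boldsymbol t^*\|_S^2\le Cm^2$, which yields the upper bound by (2) and (6). For the lower bound, apply Theorem 2 to Example 1 with $j=\lceil K/(4m)\rceil$. There $\gamma\asymp m$, so the relative error $O(m^{2/3}/\gamma)$ is at most $1/2$ once $m\ge C$. $\square$
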